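# ON THE LEARNING OF OPTIMAL STATIONARY STRATEGIES IN 2-PERSON ZERO-SUM MARKOV GAMES WITHOUT A RECURRENCE ASSUMPTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct one learning algorithm for all finite 2-person zero-sum Markov games with expected average reward criterion. It needs no teacher and no condition on the transition probabilities. Every state is sampled repeatedly, and each player sees only the states, his own actions and his own noisy rewards. Whenever a player has an optimal stationary strategy, the strategy he uses at stage $n$ converges to a fixed one, with probability one and in mean square, with an error of order $n^{-1/3}\log n$. The probability of a larger error decreases faster than any power of $n$. We also show that the exponent $1/3$ cannot be increased, even if the players pool all their observations.

## 1. Introduction

This paper strengthens the convergence theorem of Tanaka [12] for zero-sum Markov games with expected average reward criterion. He proved that the mixed strategies produced by a regularized gradient method converge, with probability one and in mean square, to optimal stationary strategies. His theorem rests on two hypotheses. The first is a recurrence assumption: whatever the players do, some fixed state is reached in a fixed number of steps with probability bounded away from zero. The second is a teacher, who carries out value iteration with the true rewards and transition probabilities.

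Later work has dispensed with the teacher. For discounted irreducible games, Cai, Luo, Wei and Zheng [3] proved that the duality gap of the strategies in use decreases polynomially, and Zhang [15] improved the order to $n^{-1/4}$, up to logarithms. Faster rates are known for matrix games when the opponent's actions are seen [7]. For the average reward, Najim, Poznyak and Gomez [9] treated games in which each player controls a separate chain, and Wei, Hong and Lu [14] obtained nearly optimal stationary strategies under finite diameter conditions. The published convergence theorems known to us all rely on discounting or on a special structure of the transitions.

Without such a structure, the value may depend on the initial state, and the reward guaranteed by a stationary strategy is a discontinuous function of that strategy and of the game. Optimal stationary strategies may also fail to exist [1]. We show that this last difficulty is the only obstacle: *a player can learn an optimal stationary strategy whenever he has one*. The distance to the limit is $O(n^{-1/3}\log n)$, and a family of games with three states shows that the exponent is the best possible. Unlike the bounds in [3] and [15], ours are asymptotic for each fixed game, and our players follow a common timetable and signal to each other by small changes in their mixed strategies. The $n^{-1/4}$ lower bound of Fiegel et al. [5] supposes that one player's sampled actions are never observed. It does not apply here, since each player uses his own actions and passes on what he has measured.

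The main new step is a selection theorem. The games in which a player has an optimal stationary strategy are covered by countably many compact sets, on each of which a strategy can be selected with a strong Lipschitz property. Several other ingredients are known. Stationary strategies are described by bilinear inequalities as in [6], and sharp extrema are a standard source of stability [2]. Identification among countably many closed hypotheses is as in [4], communication through play as in [8], and the median of means comes from [10]. Our lower bound uses the observation of [5] that convergence limits exploration.

There are four sections. Section 2 collects the facts about the game that we need. Section 3 proves the selection theorem. Section 4 describes the algorithm, proves its convergence, estimates the probability of error and establishes the lower bound.

## 2. Preliminaries

The state space is $S=\{1,\dots,s\}$. At state $l$, players I and II have finite action sets $A_l=\{1,\dots,|A_l|\}$ and $B_l=\{1,\dots,|B_l|\}$, each with at most $m$ elements. If they choose $a$ and $b$, then II pays $r(l,a,b)$ to I, and the next state has the law $P(\cdot\,|\,l,a,b)$. We call the array of vectors
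$$M(l,a,b)=\bigl(r(l,a,b),\,P(1|l,a,b),\dots,P(s|l,a,b)\bigr)$$
the *model* of the game.

Let $X$ be the set of stationary strategies $x=(x_l(a))$ of player I. For any real arrays $x=(x_l(a))$ and $y=(y_l(b))$, put
$$(xM)(l,b)=\sum_a x_l(a)M(l,a,b),\qquad (My)(l,a)=\sum_b M(l,a,b)y_l(b).$$
We write $\|x\|=\max_l\sum_a|x_l(a)|$, and similarly $\|y\|$. For other arrays, $|\cdot|$ is the largest absolute value of an entry. Thus $|xM|\le\|x\|\,|M|$.

For $x\in X$, the array $W=xM$ is a Markov decision process for player II. Write the entries of such a process as $W(l,b)=(r_{lb},P_{lb})$, where $P_{lb}$ is a row vector. For a stochastic matrix $Q$, let $Q^\infty$ be the Cesàro limit of its powers. Define
$$\gamma_l(W)=\min_\tau\,(P_\tau^\infty r_\tau)_l,\qquad \Phi(W)=\sum_l\gamma_l(W),$$
where $\tau$ ranges over the pure stationary strategies of II, and $P_\tau$, $r_\tau$ are the corresponding transition matrix and reward vector. A pair $(v,h)\in\mathbb R^s\times\mathbb R^s$ is *admissible* for $W$ if
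$$P_{lb}v\ge v_l,\qquad r_{lb}+P_{lb}h\ge v_l+h_l\qquad\text{for all }l,b.\tag{2.1}$$
Inequalities between vectors are componentwise.

**THEOREM 2.1.** *If $(v,h)$ is admissible for $W$, then $v\le\gamma(W)$. Moreover, $(\gamma(W),h)$ is admissible for some $h$.*

This is the linear programming characterization of the optimal gain of a multichain decision process; see [11, Chapter 9].

Let $I_n(\pi,\sigma)(l)$ be the expected total reward in $n$ steps from state $l$ under general strategies $\pi,\sigma$, and put
$$\bar v_l=\inf_\sigma\sup_\pi\limsup_{n}\frac{I_n(\pi,\sigma)(l)}{n}.$$
As in [12], $\pi$ is *optimal* if $\liminf_n I_n(\pi,\sigma)(l)/n\ge\bar v_l$ for all $\sigma$ and $l$. Summing (2.1) along the play shows that
$$\gamma_l(xM)=\min_\sigma\liminf_n \frac{I_n(x,\sigma)(l)}{n}.$$
Hence
$$\gamma(xM)\le\bar v\ \text{ for all }x\in X,\quad\text{with equality if and only if $x$ is optimal.}\tag{2.2}$$
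The corresponding notions for player II are obtained by exchanging the players and replacing $r$ by $-r$. It is therefore enough to give the proofs for player I.

The *pattern* of a stochastic matrix, decision process or model is the set of positions of its positive transition probabilities.

**LEMMA 1.** *The map $Q\mapsto Q^\infty$ is continuous on the stochastic matrices of a given pattern. For each $\rho>0$, the function $\gamma$ is Lipschitz on the decision processes of a given pattern whose positive transition probabilities are at least $\rho$ and whose rewards lie in $[-1/\rho,1/\rho]$.*

**PROOF.** The pattern determines the recurrent classes and the transient states. The invariant laws of the classes and the absorption probabilities solve square linear systems which are nonsingular for every stochastic matrix of that pattern. By Cramer's rule, $Q^\infty$ is a rational function of $Q$ with nonvanishing denominator. So each $P_\tau^\infty r_\tau$ is Lipschitz on the compact convex set in the statement, and the same holds for a minimum of finitely many of them. ∎

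**LEMMA 2.** *Let $f_1,\dots,f_N$ be linear forms on a finite-dimensional real vector space.*

(i) *There are a point $z$ and numbers $\lambda_i\ge0$ such that $\sum_i\lambda_if_i=0$ identically, and $f_i(z)\ge0$ and $f_i(z)+\lambda_i>0$ for all $i$.*

(ii) *The system $f_i(z)+c_i\ge0$, $1\le i\le N$, is solvable if and only if $\sum_i\lambda_ic_i\ge0$ for all $\lambda\ge0$ with $\sum_i\lambda_if_i=0$.*

Part (i) is Tucker's theorem [13], and part (ii) is Farkas' lemma.

## 3. Stable Selection of the Optimal Stationary Strategies

In [12], regularization singles out one optimal strategy. We do this by fixing as many coordinates as possible at rational values. The next lemma shows that the remaining coordinates are then determined by a sharp maximum.

**LEMMA 3.** *Suppose that player I has an optimal stationary strategy in $M$. Among these strategies, let $x^*$ have the largest number of rational coordinates. Put*
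$$T=\Bigl\{\delta:\ \sum_a\delta_l(a)=0\text{ for all }l,\quad \delta_l(a)=0\text{ whenever }x^*_l(a)\text{ is rational}\Bigr\}.$$
*Then there are $c,\rho>0$ such that, for all $\delta\in T$ with $\|\delta\|\le\rho$,*
$$\Phi(x^*M)-\Phi((x^*+\delta)M)\ge c\|\delta\|.\tag{3.1}$$

**PROOF.** Since zero is rational, $x^*+\delta$ is a strategy with the same support as $x^*$ for all small $\delta\in T$. Write $(xM)(l,b)=(r_{lb}(x),P_{lb}(x))$; both parts are linear in $x$ and depend only on $x_l$. Put $v=\bar v=\gamma(x^*M)$, and choose $h$ such that $(v,h)$ is admissible for $x^*M$. Let $J_1$ and $J_2$ be the sets of pairs $(l,b)$ at which the first and the second inequality of (2.1), respectively, are equalities. On $T\times\mathbb R^s$, define the linear forms
$$F_{lb}(\delta)=P_{lb}(\delta)v,\qquad \psi_{lb}(\delta)=r_{lb}(\delta)+P_{lb}(\delta)h,$$
$$G_{lb}(\delta,\eta)=\psi_{lb}(\delta)+P_{lb}(x^*)\eta-\eta_l,$$
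and the cone
$$\mathcal K=\{(\delta,\eta):\ F_{lb}\ge0\text{ on }J_1,\ \ G_{lb}\ge0\text{ on }J_2\}.$$
We call a nonnegative array $\mu=(\mu_{lb})$ *balanced for* $x$ if
$$\sum_{l,b}\mu_{lb}\bigl(P_{lb}(x)u-u_l\bigr)=0\qquad\text{for all }u\in\mathbb R^s.\tag{3.2}$$

*First, we show that $\delta=0$ for every $(\delta,\eta)\in\mathcal K$.* Suppose not. Apply Lemma 2(i) to the forms defining $\mathcal K$. We obtain a point $(\delta,\eta)\in\mathcal K$ and nonnegative multipliers $\lambda_{lb}$, $\mu_{lb}$, which vanish outside $J_1$ and $J_2$ respectively, such that
$$\sum_{l,b}\lambda_{lb}F_{lb}+\sum_{l,b}\mu_{lb}G_{lb}=0\quad\text{identically},\tag{3.3}$$
and $G_{lb}(\delta,\eta)>0$ whenever $(l,b)\in J_2$ and $\mu_{lb}=0$. Adding a point of $\mathcal K$ to $(\delta,\eta)$ preserves these properties, so we may assume $\delta\ne0$. By (3.3), every form with a positive multiplier vanishes at $(\delta,\eta)$.

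Evaluating (3.3) at the points $(0,u)$ shows that $\mu$ is balanced for $x^*$. Now fix $l$. The array $\delta'$ which equals $\delta$ at state $l$ and vanishes elsewhere belongs to $T$. Evaluating (3.3) at $(\delta',0)$ and using $\lambda_{lb}F_{lb}(\delta)=0$, we get $\sum_b\mu_{lb}\psi_{lb}(\delta)=0$. Since also $\mu_{lb}G_{lb}(\delta,\eta)=0$, it follows that
$$\sum_b\mu_{lb}\bigl(P_{lb}(x^*)\eta-\eta_l\bigr)=0\qquad\text{for each }l.\tag{3.4}$$
We have $(\eta_{l'}-\eta_l)^2=\eta_{l'}^2-\eta_l^2-2\eta_l(\eta_{l'}-\eta_l)$. Thus (3.2), with $u_l=\eta_l^2$, and (3.4) give
$$\sum_{l,b}\mu_{lb}\sum_{a,l'}x_l^*(a)P(l'|l,a,b)(\eta_{l'}-\eta_l)^2=0.$$
Consequently $\eta_{l'}=\eta_l$ whenever $\mu_{lb}\,x_l^*(a)\,P(l'|l,a,b)>0$. As $\delta$ vanishes outside the support of $x^*$,
$$P_{lb}(\delta)\eta=\eta_l\sum_a\delta_l(a)=0\qquad\text{if }\mu_{lb}>0.\tag{3.5}$$

We claim that $(v,h+t\eta)$ is admissible for $(x^*+t\delta)M$ for all small $t>0$. The inequalities which were strict at $t=0$ remain so. On $J_1$, the slack in the first inequality is $tF_{lb}(\delta)\ge0$. On $J_2$, the slack in the second is
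$$tG_{lb}(\delta,\eta)+t^2P_{lb}(\delta)\eta.$$
This is zero if $\mu_{lb}>0$, by (3.5), and is positive for small $t$ if $\mu_{lb}=0$. The claim follows.

By Theorem 2.1 and (2.2), $x^*+t\delta$ is optimal for all small $t>0$. Since $\delta\ne0$, we can choose $t$ so that one more coordinate becomes rational. This contradicts the choice of $x^*$.

*Next, we prove (3.1).* If it fails for all $c,\rho>0$, there are $\delta^i\in T$ with $0<t_i=\|\delta^i\|\to0$ such that $x^i=x^*+\delta^i$ satisfies $\Phi(x^*M)-\Phi(x^iM)=o(t_i)$. Put $v^i=\gamma(x^iM)$. Since $v^i\le v$, we have $|v^i-v|=o(t_i)$. Passing to a subsequence, let $\delta^i/t_i\to\delta\in T$, where $\|\delta\|=1$. Choose $h^i$ such that $(v^i,h^i)$ is admissible for $x^iM$.

For $(l,b)\in J_1$,
$$F_{lb}(\delta^i)=P_{lb}(x^i)v-v_l\ge-2|v^i-v|.$$
Hence $F_{lb}(\delta)\ge0$ on $J_1$.

Let $\mu$ now be any array which is balanced for $x^*$ and vanishes outside $J_2$. Put $\omega_l=\sum_b\mu_{lb}$, and choose a stationary strategy $y$ of II with $\mu_{lb}=\omega_ly_l(b)$. Let $Q$ and $Q_i$ be the transition matrices under $(x^*,y)$ and $(x^i,y)$. They have the same pattern, and $\omega Q=\omega$. In particular, the support of $\omega$ is a closed set of states for both chains. Define
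$$\mu^i_{lb}=(\omega Q_i^\infty)_l\,y_l(b).$$
Then $\mu^i$ is balanced for $x^i$ and vanishes outside $J_2$. By Lemma 1, $\mu^i\to\mu$. Using the definition of $J_2$, then (3.2), and finally (2.1) and (3.2) for $(v^i,h^i)$, we obtain
$$\begin{aligned}
\sum\mu^i_{lb}\psi_{lb}(\delta^i)&=\sum\mu^i_{lb}\bigl(r_{lb}(x^i)+P_{lb}(x^i)h-h_l-v_l\bigr)\\
&=\sum\mu^i_{lb}\bigl(r_{lb}(x^i)-v_l\bigr)\\
&\ge\sum\mu^i_{lb}(v_l^i-v_l)=o(t_i).
\end{aligned}$$
Dividing by $t_i$ and passing to the limit gives $\sum\mu_{lb}\psi_{lb}(\delta)\ge0$.

This holds for every such $\mu$. By Lemma 2(ii), there is $\eta$ with $G_{lb}(\delta,\eta)\ge0$ on $J_2$. Thus $(\delta,\eta)\in\mathcal K$ and $\delta\ne0$, contrary to the first part. ∎

**THEOREM 3.1.** *There are compact sets of models $K_1,K_2,\dots$, maps $\varphi_j:K_j\to X$ and constants $\Lambda_j\ge1$, depending only on the state and action sets, with the following properties.*

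(a) *If player I has an optimal stationary strategy in $M$, then $M$ belongs to some $K_j$, and $\varphi_j(M)$ is optimal for every such $j$.*

(b) *If $M,M'\in K_j$ and $|M'-M|\le1/\Lambda_j$, then*
$$\|\varphi_j(M')-\varphi_j(M)\|\le\Lambda_j\,\bigl|\varphi_j(M)(M'-M)\bigr|.$$

(c) *If $M,M'\in K_j$, then*
$$\bigl|\gamma(\varphi_j(M')M)-\gamma(\varphi_j(M)M)\bigr|\le\Lambda_j\|\varphi_j(M')-\varphi_j(M)\|.$$

**PROOF.** Call a nonempty subset of $X$ a *box* if it is defined by restricting each coordinate either to $\{0\}$ or to a compact interval in $(0,1]$ with rational, possibly equal, endpoints. Fix a pattern $Z$, a box $D$ and a positive integer $w$. Let $H$ be the compact set of models of pattern $Z$ whose positive transition probabilities are at least $1/w$ and whose rewards lie in $[-w,w]$. Let $K$ consist of those $M\in H$ for which some $x^*\in D$ satisfies
$$\gamma(x^*M)\ge\gamma(xM)\qquad\text{for all }x\in X,\tag{3.6}$$
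$$\Phi(x^*M)-\Phi(xM)\ge\|x-x^*\|/w\qquad\text{for all }x\in D.\tag{3.7}$$
By (3.7), $x^*$ is unique; denote it by $\varphi(M)$. There are countably many triples $(Z,D,w)$, and we enumerate the resulting pairs as $(K_j,\varphi_j)$.

All processes $xM$ with $x\in D$ and $M\in H$ have the same pattern, and their positive transition probabilities are bounded away from zero. By Lemma 1, $\gamma$ has a Lipschitz constant $\lambda\ge1$ on them. For the same reason, $M\mapsto\gamma(xM)$ is continuous on $H$ for each fixed $x\in X$. So (3.6) and (3.7) define a closed set of pairs $(M,x^*)$ in $H\times D$, and its projection $K$ is compact.

For (a), take $x^*,c,\rho$ from Lemma 3. Choose a box $D$ containing $x^*$ which fixes its rational coordinates and lies within distance $\rho$ of it. Then (3.6) follows from (2.2), and (3.7) follows from (3.1) if $w\ge1/c$. So $M\in K$ when $Z$ is the pattern of $M$ and $w$ is large. If an optimal stationary strategy exists, then every strategy satisfying (3.6) is optimal, again by (2.2).

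For (b), put $\Lambda=4ws\lambda$, $x^*=\varphi(M)$ and $x'=\varphi(M')$. Since $\Phi(x'M')\ge\Phi(x^*M')$, inequality (3.7) gives
$$\begin{aligned}
\|x'-x^*\|&\le w\bigl\{\Phi(x^*M)-\Phi(x^*M')+\Phi(x'M')-\Phi(x'M)\bigr\}\\
&\le\frac{\Lambda}{4}\bigl\{2|x^*(M'-M)|+|M'-M|\,\|x'-x^*\|\bigr\}.
\end{aligned}$$
If $|M'-M|\le1/\Lambda$, the last term is absorbed by the left side, which proves (b). Finally, $|\gamma(x'M)-\gamma(x^*M)|\le\lambda w\|x'-x^*\|$, which proves (c). ∎

By (b), a player needs only a rough estimate of the whole model, provided that he knows accurately the decision process which his own strategy leaves to the opponent. The opponent is in a position to measure that process.

## 4. Construction and Convergence of the Learning Algorithm

The players know the state and action sets, but not $M$. At stage $n=1,2,\dots$, they hold stationary strategies $p^{(n)}$ and $q^{(n)}$, determined by their own earlier observations. A state $l_n$ is presented, and they draw $a_n$ and $b_n$ independently from $p^{(n)}_{l_n}$ and $q^{(n)}_{l_n}$. A successor $l_n'$ is drawn from $P(\cdot\,|\,l_n,a_n,b_n)$. Player I observes $(l_n,a_n,l'_n,R_n(1))$, and player II observes $(l_n,b_n,l'_n,R_n(2))$. Let $\mathcal F_n$ denote the whole history up to the end of stage $n$.

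**ASSUMPTION.** There are constants $V\ge1$, $\alpha>0$ and an integer $u\ge1$, all unknown to the players, such that the following hold for every $n$.

(A) Given $\mathcal F_{n-1},l_n,a_n,b_n$, the rewards $R_n(1)$ and $R_n(2)$ have means $r(l_n,a_n,b_n)$ and $-r(l_n,a_n,b_n)$, and second moments at most $V$.

(B) Given $\mathcal F_{n-1}$, each state occurs among $l_n,\dots,l_{n+u-1}$ with probability at least $\alpha$.

**REMARK 1.** Condition (A) is a finite variance condition, as in [12]. Condition (B) concerns the sampling and does not restrict the game. It holds if the states are presented in turn, as in [12], or if a single play is restarted from a uniformly chosen state with a fixed positive probability at each stage. For irreducible games it also holds along one uninterrupted play, where $l_{n+1}=l'_n$.

We now describe the algorithm. Time is divided into periods $k=1,2,\dots$, with parameters
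$$\varepsilon_k=2^{-k},\quad \kappa_k=k^{-1/10},\quad N_k=k^28^k,\quad g_k=\lceil k^{1/4}4^k\rceil,\quad L_k=2\lceil k^{3/2}\rceil+1.$$
A period consists of *blocks* of $N_k$ stages. Within a block both strategies stay fixed.

Player I *measures* a block as follows. Let $\xi_n$ be the vector consisting of $R_n(1)$ followed by the indicator vector of $l'_n$. For each $(l,a)$, he takes the first $L_kg_k$ stages of the block with $(l_n,a_n)=(l,a)$ and divides them into $L_k$ consecutive groups of size $g_k$. He averages $\xi_n$ over each group and records the coordinatewise median of these averages. If there are too few such stages, he records zero. When II uses $y$, the *target* of this measurement is $My$.

Player II measures in the same way, using $(l_n,b_n)$ and $-R_n(2)$. When I uses $x$, his target is $xM$.

At the start of period $k$, the players have *base strategies* $x=x^k$ and $y=y^k$; the initial ones are arbitrary. Omitting the index $k$, let $\tilde x$ and $\tilde y$ be the mixtures of $x$ and $y$ with the uniform strategy, the latter having weight $\varepsilon$. Put
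$$y[0]=y,\qquad y[i]=(1-\varepsilon)y+\varepsilon\tau_i\quad(1\le i\le m),$$
where $\tau_i$ chooses action $\min(i,|B_l|)$ at each state $l$. The first half of the period has three steps.

*Step 1.* For one block, I uses $x$, while II uses $\tilde y$ and measures. Player II rounds each entry of his measurement to a nearest point of $\varepsilon\mathbb Z\cap[-2^k,2^k]$. He writes the rounded array in a fixed binary code with $2k+2$ bits per entry, and puts an additional bit 1 in front.

*Step 2.* For each bit, the players spend $m+1$ blocks, numbered $0,\dots,m$. In block $i$, player II uses $y[i]$ if the bit is 1, and $y$ if it is 0. Player I uses $\tilde x$ throughout and obtains measurements $U^0,\dots,U^m$. He reads the bit as 1 exactly when
$$\max_i|U^i-U^0|>2\varepsilon\kappa.\tag{4.1}$$
From the measurements belonging to the first bit, he forms
$$\hat M(l,a,b)=\frac{U^b(l,a)-(1-\varepsilon)U^0(l,a)}{\varepsilon}.\tag{4.2}$$
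If he reads the first bit as 1, he lets $\hat W$ be the array decoded from the remaining bits, or zero if they are not a code word. Otherwise he puts $\hat W(l,b)=\sum_ax_l(a)U^0(l,a)$, with $U^0$ taken from the first bit.

*Step 3.* Player I forms the set of models
$$\mathcal C_k=\bigl\{M':\ |M'-\hat M|\le2\kappa_k,\ \ |x^kM'-\hat W|\le2\varepsilon_k\bigr\}.\tag{4.3}$$
He takes the least $j\le k$ such that $K_j\cap\mathcal C_k\ne\emptyset$, chooses $M'$ in this intersection, and puts
$$x^{k+1}=\varphi_j(M').\tag{4.4}$$
If there is no such $j$, he puts $x^{k+1}=x^k$. The choice of $M'$ is made by a fixed Borel rule. Such a rule exists because the intersection, as a function of the data, has a closed graph and lies in the compact set $K_j$.

The second half of the period repeats these steps with the players exchanged and $r$ replaced by $-r$. It still uses the base strategies $x^k,y^k$, and it produces $y^{k+1}$.

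The timetable is deterministic, and period $k$ has $O(k)$ blocks. At every stage $n$ of that period,
$$\|p^{(n)}-x^k\|\le2\varepsilon_k.\tag{4.5}$$
In Lemma 4 and Theorems 4.1–4.3, the Assumption is in force and both players follow this algorithm.

**LEMMA 4.** *For every model $M$ and all sufficiently large $k$,*
$$\Pr[M\notin\mathcal C_k]\le\exp(-k^{3/2}).$$

**PROOF.** We first estimate the error of one measurement, conditionally on the history before its block. Consider player I and a pair $(l,a)$; the argument for II is the same.

The measuring player gives each action probability at least $\varepsilon_k/m$. By (B), each window of $u$ stages in the block contains $(l,a)$ with conditional probability at least $\alpha\varepsilon_k/m$. The number of occurrences therefore stochastically dominates a binomial variable with mean $\lfloor N_k/u\rfloor\alpha\varepsilon_k/m$. This mean has order $k^24^k$, whereas $L_kg_k=O(k^{7/4}4^k)$. By Chernoff's bound, the probability of too few occurrences is at most $\exp(-4^k)$ for large $k$.

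Fix a coordinate. Let $\zeta_i$ be the deviation of that coordinate of $\xi_n$ from its target at the $i$-th occurrence of $(l,a)$ in the block, and let $\zeta_i=0$ if there is no such occurrence. Given $\mathcal F_{n-1},l_n,a_n$, the opponent's action still has the law prescribed for the block. Hence the $\zeta_i$ are martingale differences with conditional variances at most $V$. By Chebyshev's inequality, the conditional probability, given the earlier groups, that their mean over a group exceeds $\varepsilon_k\kappa_k$ in absolute value is at most
$$\frac{V}{g_k\varepsilon_k^2\kappa_k^2}\le Vk^{-1/20}\le\frac1{100}$$
for large $k$. The probability that this happens in at least half of the groups is at most $2^{L_k}100^{-L_k/2}\le\exp(-2k^{3/2})$.

There are $O(k)$ measured coordinates in the period. Thus, for large $k$, with probability at least $1-\exp(-k^{3/2})$, every measurement in its first half is within $\varepsilon\kappa$ of its target. We show that $M\in\mathcal C_k$ on this event.

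The first bit is always 1, and
$$(My[b])(l,a)=(1-\varepsilon)(My)(l,a)+\varepsilon M(l,a,b)\qquad(b\in B_l).$$
So (4.2) gives $|\hat M-M|\le2\kappa$. To estimate $\hat W$, put
$$\Delta=\max_{l,a,b,b'}|M(l,a,b)-M(l,a,b')|.$$

If $\Delta=0$, all measurements in Step 2 have the same target, so the first bit is read as 0. Since $(My)(l,a)=M(l,a,b)$ for every $b$, we get $|\hat W-xM|\le\varepsilon\kappa$.

If $\Delta>0$, take $k$ so large that $8\kappa<\Delta$ and $2^k\ge|M|+1$. A bit 0 is read correctly, because its $m+1$ targets coincide. For a bit 1, the triangle inequality gives an $i$ with $|My[i]-My|\ge\varepsilon\Delta/2$. Then
$$|U^i-U^0|\ge\varepsilon\Delta/2-2\varepsilon\kappa>2\varepsilon\kappa,$$
and this bit is also read correctly. Thus $\hat W$ is the rounded measurement of Step 1, and $|\hat W-xM|\le\varepsilon\kappa+\varepsilon/2\le2\varepsilon$. ∎

The following is our main result.

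**THEOREM 4.1.** *Suppose that player I has an optimal stationary strategy. Then there are a nonrandom optimal stationary strategy $p^*$ and a constant $C$, depending on the game, such that with probability one*
$$\|p^{(n)}-p^*\|\le C\,n^{-1/3}\log n\qquad\text{for all sufficiently large }n.$$
*The same holds for player II if he has an optimal stationary strategy. In particular, $(p^{(n)},q^{(n)})$ converges with probability one to a pair of optimal stationary strategies in every game which has such a pair.*

**PROOF.** By Theorem 3.1(a), there is a least $j$ with $M\in K_j$, and $p^*=\varphi_j(M)$ is optimal. Put $\Lambda=\Lambda_j$ and $e_i=\|x^i-p^*\|$.

Suppose that $M\in\mathcal C_i$. By (4.3), every $M'\in\mathcal C_i$ satisfies
$$|M'-M|\le4\kappa_i,\qquad |x^i(M'-M)|\le4\varepsilon_i.\tag{4.6}$$
The compact set $K_1\cup\dots\cup K_{j-1}$ does not contain $M$. Hence there is a nonrandom $i_0\ge j$ such that, for $i\ge i_0$, this set has no point within $4\kappa_i$ of $M$, and $16\Lambda\kappa_i\le1$. For such $i$, Step 3 selects the index $j$. Theorem 3.1(b) and (4.6) then yield
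$$e_{i+1}\le\Lambda|p^*(M'-M)|\le\Lambda(4\varepsilon_i+4\kappa_ie_i)\le4\Lambda\varepsilon_i+\frac{e_i}{4}.\tag{4.7}$$

Let $\Omega_k$ be the event that $M\in\mathcal C_i$ for all $i$ with $\lfloor k/2\rfloor\le i<k$. For large $k$, Lemma 4 gives
$$\Pr[\Omega_k^c]\le k\exp\bigl(-\lfloor k/2\rfloor^{3/2}\bigr).\tag{4.8}$$
On $\Omega_k$, we iterate (4.7), starting from $e_{\lfloor k/2\rfloor}\le2$, and obtain
$$e_k\le2\cdot4^{-k/2}+4\Lambda\sum_{t\ge0}4^{-t}2^{-(k-1-t)}=(2+16\Lambda)2^{-k}.\tag{4.9}$$

If stage $n$ lies in period $k\ge2$, then $8^{k-1}\le n\le C_1k^38^k$, where $C_1$ depends only on $s$ and $m$. Therefore
$$k\asymp\log n,\qquad 2^{-k}=O(n^{-1/3}\log n).\tag{4.10}$$
By (4.5), (4.9) and (4.10), the asserted bound holds on $\Omega_k$ throughout period $k$. By (4.8) and the Borel–Cantelli lemma, with probability one $\Omega_k$ occurs for all large $k$. ∎

When learning is stopped, a player should keep his base strategy, since an arbitrarily small amount of exploration can spoil the guaranteed average reward. The next theorem estimates both kinds of error.

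**THEOREM 4.2.** *Under the hypothesis of Theorem 4.1, there are $C,c>0$ such that, for all sufficiently large $n$, the following hold with probability at least $1-\exp(-c(\log n)^{3/2})$:*

(a) $\|p^{(n)}-p^*\|\le Cn^{-1/3}\log n$;

(b) *the base strategy of player I at stage $n$ guarantees an expected average reward of at least $\bar v_l-Cn^{-1/3}\log n$, from every initial state $l$ and against every strategy of II.*

**PROOF.** Let $n$ lie in period $k$. By (4.8) and (4.10), $\Omega_k$ has the required probability, and we have already proved (a) on this event. On the same event, $x^k=\varphi_j(M')$ for some $M'\in K_j$. Theorem 3.1(c) gives $|\gamma(x^kM)-\bar v|\le\Lambda e_k$, so (b) follows from (4.9) and (4.10). ∎

**THEOREM 4.3.** *Under the hypothesis of Theorem 4.1,*
$$E\|p^{(n)}-p^*\|^2=O\bigl(n^{-2/3}(\log n)^2\bigr).$$

**PROOF.** The distance never exceeds 2. By Theorem 4.2, its mean square is at most $C^2n^{-2/3}(\log n)^2+4\exp(-c(\log n)^{3/2})$ for large $n$. ∎

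Finally, we show that the exponent cannot be increased. For $0<\theta<1$, consider a game with three states. States 2 and 3 are absorbing, with one action for each player and with rewards $1$ and $-1$. At state 1, player I chooses a row and player II a column of
$$\begin{pmatrix}0&1-\theta&\theta-1&1\\ 0&-\theta&\theta&1\\ 0&1^*&1^*&-1^*\end{pmatrix}.$$
A starred entry moves the game to the absorbing state with that reward. Every other entry leaves it at state 1.

The strategies $p^\theta=(\theta,1-\theta,0)$ and $q^*=(1,0,0,0)$ both guarantee zero from state 1, so they are optimal. They are the only optimal stationary strategies, for the following reasons.

- If $p(3)>0$, column 4 holds I to $-1$. If $p(3)=0$, columns 2 and 3 give $p(1)-\theta$ and $\theta-p(1)$. So an optimal $p$ equals $p^\theta$.
- If $q(4)>0$, then $p^\theta$ earns $q(4)$. If $q(4)=0$ and $q(2)+q(3)>0$, row 3 earns 1. So an optimal $q$ equals $q^*$.

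Let $R_n(1)=-R_n(2)$ be the reward plus independent standard normal noise. By a *learning rule* we now mean any Borel rule, not depending on $\theta$, which selects $p^{(n)}$, $q^{(n)}$ and $l_n$ from a random seed and the earlier observations of both players. Put
$$d_n(\theta)=\|p^{(n)}-p^\theta\|+\|q^{(n)}-q^*\|.$$

**THEOREM 4.4.** *For every learning rule and Lebesgue almost every $\theta\in(0,1)$,*
$$\limsup_{n\to\infty}n^{1/3}E_\theta[d_n(\theta)]\ge\frac12,\qquad 
\Pr\nolimits_\theta\Bigl[\limsup_{n\to\infty}n^{1/3}d_n(\theta)\ge\frac12\Bigr]\ge\frac14.$$

**PROOF.** Let $\mathbb P^n_\theta$ be the law of the seed and the first $n$ stages. Its density with respect to $\mathbb P^n_{1/2}$ is jointly Borel in $\theta$ and the history, so the parameter sets below are measurable. Only columns 2 and 3 carry information on $\theta$, and their total probability under $q$ is at most $\|q-q^*\|/2$. The chain rule for relative entropy gives
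$$\mathrm{KL}(\mathbb P^n_\theta,\mathbb P^n_{\theta'})\le\frac{(\theta-\theta')^2}{4}\sum_{t=1}^nE_\theta\|q^{(t)}-q^*\|.\tag{4.11}$$
Suppose that $|\theta-\theta'|=n^{-1/3}$ and that
$$E_\theta\|q^{(t)}-q^*\|\le\tfrac12t^{-1/3}\qquad(t\ge n_0).\tag{4.12}$$
Then the right side of (4.11) is at most $3/16+n_0n^{-2/3}/2$. By Pinsker's inequality, for all $n$ large enough in terms of $n_0$, the total variation distance satisfies
$$\mathrm{TV}(\mathbb P^n_\theta,\mathbb P^n_{\theta'})\le\tfrac13.\tag{4.13}$$
We also use Steinhaus' theorem: a subset of the real line of positive measure contains two points at every sufficiently small prescribed distance.

Suppose that the first assertion fails on a set of positive measure. Then there are $n_0$ and a set $\Theta$ of positive measure such that $E_\theta[d_t(\theta)]\le t^{-1/3}/2$ for all $\theta\in\Theta$ and $t\ge n_0$. For large $n$, choose $\theta,\theta'\in\Theta$ at distance $n^{-1/3}$. Since $\|p^\theta-p^{\theta'}\|=2n^{-1/3}$, inequality (4.13) gives
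$$n^{-1/3}\ge E_\theta\|p^{(n)}-p^\theta\|+E_{\theta'}\|p^{(n)}-p^{\theta'}\|\ge2n^{-1/3}\bigl(1-\tfrac13\bigr),$$
a contradiction.

Suppose that the second assertion fails on a set of positive measure. Then there are $n_0$ and a set $\Theta$ of positive measure such that
$$\Pr\nolimits_\theta\bigl[d_t(\theta)\le\tfrac12t^{-1/3}\text{ for all }t\ge n_0\bigr]>\tfrac34\qquad(\theta\in\Theta).\tag{4.14}$$
Modify the rule by replacing $q^{(t)}$ with $q^*$ whenever $t\ge n_0$ and $\|q^{(t)}-q^*\|>t^{-1/3}/2$. This is again a learning rule, because $q^*$ does not depend on $\theta$. It satisfies (4.12). It also satisfies (4.14), since no replacement is made on the event appearing there.

Choose $\theta,\theta'\in\Theta$ as before. The events $\|p^{(n)}-p^\theta\|\le n^{-1/3}/2$ and $\|p^{(n)}-p^{\theta'}\|\le n^{-1/3}/2$ are disjoint, and their probabilities exceed $3/4$ under $\theta$ and $\theta'$, respectively. The total variation distance therefore exceeds $1/2$, contrary to (4.13). ∎

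**REMARK 2.** The recurrence assumption of [12] implies that both players have optimal stationary strategies. So Theorems 4.1–4.3 cover all the games treated there, and their hypothesis on the game is also necessary for the conclusion. Theorem 4.4 determines the exponent for this whole class of games. It leaves a gap of one logarithmic factor, and it does not exclude faster rates in smaller classes.

**REMARK 3.** The bounds cannot be uniform in the game. For example, at a fixed stage no rule can reliably identify the better of two actions whose noisy rewards have arbitrarily close means. We also make no claim of computational efficiency for Step 3.
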